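# The exact efficiency of matrix-weighted distributed regression in proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed rank regression, like many one-shot methods, merges local estimators by a matrix-weighted average. In fixed dimension such averages can be as efficient as an analysis of the pooled data. This paper determines what they lose when the dimension $p$ is proportional to the local sample size $n$. We optimize over all regression equivariant local estimators and all weight matrices built from covariates and residuals. The covariates are Gaussian, with machine-specific covariances. The error density is positive, has finite variance and has a score with bounded continuous derivative. For non-normal errors, every such average is inefficient as soon as $p/n$ stays away from zero, and for $p\ge n$ none improves on pooled least squares. For $p/n\to\kappa\in(0,1)$ and many machines, none of them dominant, we obtain the exact optimal efficiency whenever a scalar equation has a unique root. This covers log-concave and Student errors in the stated class. For these errors and a common covariance, we also find the exact optimal risk for each fixed number of machines. The optimum is attained by an estimator that uses the error density.

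**Keywords** Massive data · Robustness · One-shot aggregation · Efficiency bound · High-dimensional regression

## 1 Introduction

Large datasets are often held on several machines, and regression coefficients must then be estimated from summaries sent to a master. One-shot methods communicate once and average the local estimators (Zhang et al., 2013). Iterative methods exchange gradients over further rounds (Jordan et al., 2019); see Zhang et al. (2026) for a recent version with a rank loss.

Many one-shot methods use matrices as weights. Examples are aggregated estimating equations (Lin and Xi, 2011), the least squares approximation (Zhu et al., 2021), weighted estimation under heterogeneity (Gu and Chen, 2022) and products of Gaussian subposteriors (Neiswanger et al., 2014; Scott et al., 2016). The same rule is standard in meta-analysis, where it is known to match the efficiency of individual-level data in fixed dimension (Lin and Zeng, 2010).

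To obtain robustness, Luan et al. (2022) weighted local Wilcoxon rank estimators by the local Gram matrices. They studied this distributed rank regression ($\mathrm{DR}^2$) for fixed $p$, and asked how it could be adapted when $p$ exceeds the local sample size.

For $p/n\to\kappa>0$, Rosenblatt and Nadler (2016) and Dobriban and Sheng (2021) showed that averaging with scalar weights loses efficiency. For least squares, Gram weights remove that loss completely. It is therefore natural to hope that a suitable robust estimator with suitable matrix weights remains fully efficient. To our knowledge, neither this question nor the best efficiency within the class has been settled.

We answer both for Gaussian covariates and smooth error densities of finite variance. Let $\epsilon$ be an error, with variance $\sigma^2$ and Fisher information $I_f$, and let $G$ be an independent standard normal variable. Put $v=\operatorname{Var}(\epsilon\mid \epsilon+\sqrt\tau G)$, and suppose that $Ev=(1-\kappa)\tau$ has a unique root $\tau$. With many machines, none of them dominant, the largest information per observation that a matrix-weighted average can retain is $E(1/v)-1/\tau$. For non-normal errors,

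$$
\underbrace{\frac1{\sigma^2}}_{\text{pooled least squares}}<\ \underbrace{\frac1{Ev}-\frac1\tau}_{\text{best with Gram weights}}\ <\ \underbrace{E\frac1v-\frac1\tau}_{\text{best with any weights}}\ <\underbrace{I_f}_{\text{Cramér–Rao bound}} .
$$

The whole advantage over least squares disappears as $\kappa\uparrow1$. Under a monotonicity condition and with a common covariance, we also find the exact risk for a fixed number of machines. It shows a strict loss already for two machines.

The equation for $\tau$ is not new. It describes the optimal convex M-estimator on one machine (Bean et al., 2013), and its Bayesian counterparts were established by Reeves and Pfister (2019) and Barbier et al. (2019). Those Bayesian results give the trace of a posterior covariance matrix. Aggregation depends on the *inverse* of that matrix, for which a formula is suggested by the non-rigorous mean-field theory of Opper and Winther (2001). Our main technical step proves such a formula without log-concavity, by examining what a small batch of fresh observations would reveal.

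Section 2 defines the class of estimators and states the main results. Section 3 gives examples and the size of the loss, and Section 4 concludes. All proofs are in the Appendix.

## 2 Matrix-weighted aggregation for massive datasets

### 2.1 A brief review of matrix-weighted estimators

Machine $k=1,\dots,K$ holds

$$Y_k=X_k\beta_0+\epsilon_k,$$

where $X_k$ is $n_k\times p$, $\beta_0\in\mathbb R^p$ and $N=\sum_kn_k\ge p$. Let $S_k=X_k^TX_k$. The methods above have the form

$$\hat\beta=\Big(\sum_kW_k\Big)^{-1}\sum_kW_k\hat\beta_k. \tag{1}$$

In their unpenalized versions, replacing $Y_k$ by $Y_k+X_k\gamma$ adds $\gamma$ to $\hat\beta_k$ and leaves $W_k$ unchanged. That is, $\hat\beta_k$ is regression equivariant and $W_k$ is invariant. For $\mathrm{DR}^2$, $\hat\beta_k$ is the Wilcoxon estimator and $W_k=S_k$. Hessians, sandwich matrices and bootstrap precision matrices are also invariant.

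We use a slightly larger class, which also makes sense when $n_k<p$. Let $\hat e_k$ be the local least squares residual vector, and let $\mathcal F$ be the $\sigma$-field generated by all the $X_k$ and $\hat e_k$.

**Definition.** A *matrix-weighted estimator* is one of the form

$$\hat\beta=a+\sum_kA_kX_k^TY_k,\qquad \sum_kA_kS_k=I_p, \tag{2}$$

where the vector $a$ and the matrices $A_k$ are $\mathcal F$-measurable.

An equivariant $\hat\beta_k$ equals the local least squares estimator plus a function of $(X_k,\hat e_k)$, and an invariant $W_k$ is a function of $(X_k,\hat e_k)$. Hence (2) contains (1). It also allows bias corrections, non-symmetric weights, weights that depend on other machines, and knowledge of the error density.

### 2.2 The optimal weights

Let $f$ be the error density and $\sigma^2$ its variance. For $n_k>p$, let $m_k$ and $C_k$ be the mean and covariance of the density on $\mathbb R^p$ proportional to

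$$b\mapsto\prod_{i=1}^{n_k}f(Y_{ki}-X_{ki}^Tb).$$

Thus $m_k$ is the estimator of Pitman (1939). Put $P_k=C_k^{-1}$ and $b_k=P_km_k$. For $n_k\le p$, put $P_k=S_k/\sigma^2$ and $b_k=X_k^TY_k/\sigma^2$. Define

$$H=\sum_kP_k,\qquad \hat\beta^*=H^{-1}\sum_kb_k .$$

**Remark 2.1** When all $n_k>p$, $\hat\beta^*$ is the Gaussian subposterior rule of Neiswanger et al. (2014) and Scott et al. (2016) with a flat prior. If all $n_k\le p$, it is pooled least squares.

We assume the following conditions.

(A1) The rows of $X_k$ are independent $N(0,\Sigma_k)$ vectors with $\Sigma_k\succ0$. The errors are i.i.d. with density $f$ and independent of the covariates. The machines are independent.

(A2) The density $f$ is positive, with mean zero and variance $\sigma^2<\infty$. Its score $\psi=-f'/f$ is continuously differentiable, and $|\psi'|\le L$.

Under (A2), $I_f=E\psi^2(\epsilon)=E\psi'(\epsilon)\le L$. Neither symmetry nor log-concavity is assumed, and $f$ is fixed in all limits.

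For one machine with $n>p$ observations and $\Sigma=I_p$, define

$$J_{n,p}=\frac{E\operatorname{tr}C^{-1}}{np},\qquad J^{\rm Gram}_{n,p}=\frac{p}{E\operatorname{tr}(XCX^T)},\qquad R_{n,p}=E\operatorname{tr}C .$$

For $n\le p$ set $J_{n,p}=1/\sigma^2$. Finally, let

$$\Omega_k=n_kJ_{n_k,p}\Sigma_k,\qquad \Omega=\sum_k\Omega_k,\qquad \lambda=\max_k\|\Omega^{-1/2}\Omega_k\Omega^{-1/2}\|.$$

Here $\|\cdot\|$ is the operator norm, so $\lambda$ is the largest share of information held by one machine.

**Theorem 1** *Assume (A1) and (A2).*

(a) *Every matrix-weighted estimator satisfies*
$$E(\hat\beta-\beta_0)(\hat\beta-\beta_0)^T\succeq EH^{-1}\succeq\Omega^{-1}.$$
*The first inequality is an equality for $\hat\beta^*$.*

(b) *If $p+3\le\bar\kappa n_k$ for all $k$ and some $\bar\kappa<1$, then*
$$E(\hat\beta^*-\beta_0)^T\Omega(\hat\beta^*-\beta_0)\le p(1+c\lambda),$$
*where $c$ depends only on $\bar\kappa$ and $L\sigma^2$.*

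(c) *Let $n_k=n>p$ and take $W_k=S_k$ in (1). Given $S_1,\dots,S_K$, the smallest mean squared error matrix over equivariant local estimators is $(J^{\rm Gram}_{n,p}\sum_kS_k)^{-1}$.*

Part (a) is a conditional Gauss–Markov argument. By Remark 2.1, it implies that no matrix-weighted estimator improves on pooled least squares when all $n_k\le p$. For $n_k>p$, the theorem reduces the problem to finding the number $J_{n,p}$.

### 2.3 Efficiency in proportional dimension

For $z\in\mathbb R$ and $\tau>0$, let $E_{z,\tau}$ denote expectation under the density proportional to $f(t)e^{-(z-t)^2/(2\tau)}$. This is the law of $\epsilon$ given $Z=z$, where $Z=\epsilon+\sqrt\tau G$. Let $v(z,\tau)$ be its variance, and put

$$d(z,\tau)=\frac1{v(z,\tau)}-\frac1\tau .$$

Writing $v=v(Z,\tau)$ and $d=d(Z,\tau)$, define

$$\Gamma(\tau)=1-\frac{Ev}{\tau},\qquad J^{\rm Gram}(\tau)=\frac1{Ev}-\frac1\tau,\qquad J(\tau)=Ed .$$

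**Proposition 1** *Under (A2) these functions are continuous and $0<\Gamma<1$. As $\tau\to0$, $\Gamma\to0$ and $J\to I_f$. As $\tau\to\infty$, $\Gamma\to1$ and $J\to1/\sigma^2$. If $f$ is not normal, then for every $\tau>0$,*
$$1/\sigma^2<J^{\rm Gram}(\tau)<J(\tau)<I_f .$$

For $0<\kappa<1$, the set $\mathcal T(\kappa)=\{\tau:\Gamma(\tau)=\kappa\}$ is therefore nonempty and compact. Our main result is the following.

**Theorem 2** *Assume (A1) and (A2), and let $p\to\infty$ with $p/n\to\kappa$.*

(a) *If $0<\kappa<1$, then*
$$\min_{\tau\in\mathcal T(\kappa)}J(\tau)\le\liminf J_{n,p}\le\limsup J_{n,p}\le\max_{\tau\in\mathcal T(\kappa)}J(\tau).$$
*The same bounds hold for $J^{\rm Gram}_{n,p}$ with $J^{\rm Gram}(\tau)$ in place of $J(\tau)$, and for $R_{n,p}$ with $\tau$ in place of $J(\tau)$. In particular, if there is a unique root $\tau$, then*
$$J_{n,p}\to E\frac1v-\frac1\tau,\qquad J^{\rm Gram}_{n,p}\to\frac{\kappa}{(1-\kappa)\tau},\qquad R_{n,p}\to\tau .$$

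(b) *If $\kappa=0$, then $J_{n,p}\to I_f$. If $\kappa\ge1$, then $J_{n,p}\to1/\sigma^2$.*

To express this as an efficiency, let $n_k=n$ and $\bar\Sigma=K^{-1}\sum_k\Sigma_k$. We compare with the Cramér–Rao bound of the pooled sample through

$$\operatorname{eff}(\hat\beta)=\frac{p/(NI_f)}{E(\hat\beta-\beta_0)^T\bar\Sigma(\hat\beta-\beta_0)} .$$

Theorems 1 and 2 and Proposition 1 give the following at once.

**Corollary 1** *Assume (A1) and (A2), $n_k=n$, $p\to\infty$ and $p/n\to\kappa$.*

(a) *If $f$ is not normal and $\kappa>0$, every sequence of matrix-weighted estimators has $\limsup\operatorname{eff}(\hat\beta)<1$, whatever $K$ and the $\Sigma_k$ are.*

(b) *Suppose $\lambda\to0$. If $0<\kappa<1$ and $\mathcal T(\kappa)=\{\tau\}$, the best efficiency in the class converges to $J(\tau)/I_f$. If $\kappa=0$, it converges to one. It is attained by $\hat\beta^*$.*

No upper bound on $K$ is needed. With a common covariance, $\lambda=1/K$. In that case efficiency one is attainable from the pooled data when $K\to\infty$, by applying the case $\kappa=0$ to larger groups. The loss in (a) is thus caused by the aggregation.

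**Remark 2.2** The proof also identifies the optimal weight. Along suitable sample sizes, which can be found within any prescribed fraction of $n$, $C_k^{-1}$ is close in relative Frobenius norm to $X_k^TD_kX_k$. Here $D_k$ is diagonal and, when the root is unique, each diagonal entry converges in law to $d(Z,\tau)$; see Lemmas 2 and 4. Gram weights replace these entries by a constant, which explains the gap between $1/Ev$ and $E(1/v)$.

### 2.4 A fixed number of machines

In meta-analysis $K$ is often small, and then the pooled problem is also high-dimensional. For this case we add one condition.

(A3) The function $\Gamma$ is strictly increasing.

Write $\tau(\kappa)$ for the unique root of $\Gamma(\tau)=\kappa$.

**Theorem 3** *Assume (A1)–(A3), $n_k=n$ and $\Sigma_k=\Sigma$. Fix $K\ge2$, and let $p\to\infty$ with $p/n\to\kappa\in(0,1)$. The minimum of $E(\hat\beta-\beta_0)^T\Sigma(\hat\beta-\beta_0)$ over matrix-weighted estimators converges to the unique $g_K\in(0,\tau(\kappa))$ that solves*

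$$E\frac{g_K\,d}{1+g_K\,d}=\frac\kappa K, \tag{3}$$

*where $d$ is evaluated at $\tau=\tau(\kappa)$. The minimum over all equivariant estimators based on the pooled data converges to $\tau(\kappa/K)$. Moreover, $g_K>\tau(\kappa/K)$ unless $f$ is normal.*

For normal errors $d=1/\sigma^2$, and (3) gives the pooled least squares risk $\sigma^2\kappa/(K-\kappa)$.

## 3 Examples and the size of the loss

Condition (A2) holds for the logistic law, for Student laws with more than two degrees of freedom, and for two-component scale mixtures of normals. It therefore covers the three error laws in the simulations of Luan et al. (2022).

Recall that $\epsilon$ is *self-decomposable* if, for each $a\in(0,1)$, it has the law of $a\epsilon$ plus an independent variable. Student laws have this property (Halgreen, 1979).

**Proposition 2** *Assume (A2).*

(a) *Condition (A3) holds if $f$ is log-concave or self-decomposable.*

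(b) *If $\psi''$ exists and is bounded, then as $\kappa\to0$, uniformly over $\tau\in\mathcal T(\kappa)$,*
$$\frac{J^{\rm Gram}(\tau)}{I_f}=1-\frac{\operatorname{Var}\psi'(\epsilon)}{I_f^2}\,\kappa+o(\kappa),\qquad \frac{J(\tau)}{I_f}=1-O(\kappa^2).$$

Thus, for non-normal errors, Gram weights lose efficiency at first order in $p/n$, whatever the local estimator. Weights that use the residuals reduce the loss to second order.

For logistic errors, Wilcoxon regression is fully efficient in fixed dimension. Here $I_f=1/3$ and $\operatorname{Var}\psi'(\epsilon)=1/45$, so the limiting efficiency of $\mathrm{DR}^2$ is at most $1-\kappa/5+o(\kappa)$. For $t_4$ errors, the corresponding bound for any Gram-weighted estimator is $1-139\kappa/330+o(\kappa)$.

## 4 Concluding remarks

Under (A1) and (A2), with non-normal errors and many comparable machines, matrix-weighted aggregation in growing dimension can be fully efficient exactly when $p/n\to0$. Once $p\ge n$ it retains no advantage over least squares. A robust version of $\mathrm{DR}^2$ for that regime must therefore leave the class (2), for example by using sparsity, a second round or non-quadratic summaries.

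The results have three limits. First, the lower bounds concern the form of aggregation, not the number of bits transmitted. Second, $\hat\beta^*$ uses $f$ and may be expensive to compute. The lower bounds apply equally when $f$ is unknown, but we do not construct an adaptive estimator that attains them. Third, when $\Gamma(\tau)=\kappa$ has several roots, we prove the strict loss and the bounds of Theorem 2, but do not identify the limit.

## Appendix: Technical proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and UI for "uniformly integrable". Conditional expectations of a UI family are UI.

We use these standard facts about an $n\times p$ standard Gaussian matrix $X$ with $n\ge p$. All moments of $\|X\|^2/n$ are bounded, and $P(\|X\|^2>5n)\to0$ as $n\to\infty$. For a unit vector $w$, $w^T(X^TX)^{-1}w$ has the law of $1/\chi^2_{n-p+1}$.

### A.1 Proof of Theorem 1

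**Lemma 1** *Consider one machine with $n>p$, and let $t=S^{-1}X^T\epsilon$. Then $m-\beta_0=t-E(t\mid\mathcal F)$ and $C=\operatorname{Cov}(t\mid\mathcal F)$. Moreover,*

$$\operatorname{Cov}\{X^T\psi(\epsilon),t\mid\mathcal F\}=I_p,\qquad C^{-1}\preceq LS,\qquad E(C\mid X)\preceq\sigma^2S^{-1}, \tag{4}$$

*and $1/\sigma^2\le J_{n,p}\le I_f$.*

*Proof.* Since $\epsilon=\hat e+Xt$, the conditional density of $t$ is proportional to $\prod_if(\hat e_i+x_i^Tt)$. The substitution $t=\hat\beta^{LS}-b$ turns this into the likelihood, which proves the first two claims.

The gradient of the log-density is $-\xi$, where $\xi=X^T\psi(\epsilon)$. The density almost surely has a finite second moment, and $\psi$ is Lipschitz, so we may integrate by parts. This gives $E(\xi\mid\mathcal F)=0$, the first identity in (4), and

$$E(\xi\xi^T\mid\mathcal F)=X^T\operatorname{diag}[E\{\psi'(\epsilon_i)\mid\mathcal F\}]X\preceq LS.$$

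By the Cauchy–Schwarz inequality, $C^{-1}\preceq E(\xi\xi^T\mid\mathcal F)$. Taking expectations also gives $J_{n,p}\le I_f$. Finally, $E(C\mid X)\preceq\operatorname{Cov}(t\mid X)=\sigma^2S^{-1}$. Operator convexity of the inverse then gives $E(C^{-1}\mid X)\succeq S/\sigma^2$. ∎

*Part (a).* Given $\mathcal F$, the vectors $U_k=b_k-P_k\beta_0$ are independent, with mean zero and covariance $P_k$. Whether or not $n_k>p$, we have $\operatorname{Cov}(X_k^T\epsilon_k,U_k\mid\mathcal F)=S_k$. Hence $U=\sum_kU_k$ has conditional covariance $H$, and (2) gives

$$E\{(\hat\beta-\beta_0)U^T\mid\mathcal F\}=I_p.$$

By the Cauchy–Schwarz inequality, the conditional mean squared error matrix is at least $H^{-1}$. Equality holds for $\hat\beta^*-\beta_0=H^{-1}U$.

Write $X_k=\tilde X_k\Sigma_k^{1/2}$. The law of $\Sigma_k^{-1/2}P_k\Sigma_k^{-1/2}$ does not depend on $\Sigma_k$ and is invariant under orthogonal conjugation. Thus $EP_k=\Omega_k$, and operator convexity gives $EH^{-1}\succeq\Omega^{-1}$.

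*Part (b).* Change coordinates so that $\Omega=I_p$. Since $EH=I_p$,

$$E\operatorname{tr}H^{-1}-p=E\operatorname{tr}\{(H-I_p)^2H^{-1}\}.$$

The conditional bound in (a), applied to $\sum_k\Omega_km_k$, gives $H^{-1}\preceq\sum_kT_k$ with $T_k=\Omega_kC_k\Omega_k$.

By Lemma 1, $P_k\preceq\nu_k\Omega_k$, where $\nu_k=\max(1,L\sigma^2\|\tilde X_k\|^2/n_k)$. Therefore $(P_k-\Omega_k)^2\preceq\lambda\nu_k^2\Omega_k$. By independence, the conditional expectation of $(H-I_p)^2$ given machine $k$ is at most $\lambda(\nu_k^2+c)I_p$. Also

$$E(\operatorname{tr}T_k\mid X_k)\le L\sigma^2n_k\operatorname{tr}\{\Omega_k(\tilde X_k^T\tilde X_k)^{-1}\}.$$

The Gaussian facts above and the Cauchy–Schwarz inequality give $E\{(\nu_k^2+c)\operatorname{tr}T_k\}\le c'\operatorname{tr}\Omega_k$. Summing over $k$ proves (b).

*Part (c).* Given $\mathcal F$, every equivariant $\hat\beta_k$ has covariance $C_k$, and $m_k$ is conditionally unbiased. With $S=\sum_kS_k$, the smallest conditional mean squared error matrix is therefore $S^{-1}(\sum_kS_kC_kS_k)S^{-1}$.

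Write $X_k=O_kS_k^{1/2}$, where $O_k$ is a uniform orthonormal frame independent of $S_k$. The matrix $S_k^{1/2}C_kS_k^{1/2}$ depends only on $(O_k,\epsilon_k)$, and its law is invariant under orthogonal conjugation. Its trace is $\operatorname{tr}(X_kC_kX_k^T)$, so its mean is $I_p/J^{\rm Gram}_{n,p}$. Thus $E(S_kC_kS_k\mid S_k)=S_k/J^{\rm Gram}_{n,p}$. ∎

### A.2 Proof of Proposition 1

Integration by parts under $E_{z,\tau}$ gives

$$E_{z,\tau}\psi(\epsilon)=\frac{z-E_{z,\tau}\epsilon}{\tau},\qquad \operatorname{Cov}_{z,\tau}\{\psi(\epsilon),\epsilon\}=1-\frac v\tau=dv. \tag{5}$$

So $d$ is the slope of the linear regression of $\psi(\epsilon)$ on $\epsilon$ under $E_{z,\tau}$. In particular $|d|\le L$ and $\Gamma=E(dv)$. Let $q_{z,\tau}(\epsilon)$ be the residual of this regression, with intercept.

We also have, for $g$ of linear growth,

$$\partial_zE_{z,\tau}g(\epsilon)=\frac{\operatorname{Cov}_{z,\tau}\{g(\epsilon),\epsilon\}}{\tau},\qquad E_{z,\tau}(\epsilon-z)^2\le\sigma^2+z^2 . \tag{6}$$

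The inequality holds because the Gaussian weight is a decreasing function of $(\epsilon-z)^2$. Continuity of $\Gamma$, $J^{\rm Gram}$ and $J$ now follows by dominated convergence.

By (5), the fitted part of the regression has unconditional second moment $(\tau-Ev)/\tau^2+E(d^2v)=J(\tau)$. This gives the first of the identities

$$I_f-J(\tau)=Eq_{Z,\tau}^2(\epsilon),\qquad J(\tau)-J^{\rm Gram}(\tau)=E[v\{d-J^{\rm Gram}(\tau)\}^2]. \tag{7}$$

The second follows by expanding the square. Comparison with the best linear predictor gives

$$0<Ev\le\sigma^2\tau/(\sigma^2+\tau). \tag{8}$$

Hence $\tau/(\sigma^2+\tau)\le\Gamma<1$ and $J^{\rm Gram}\ge1/\sigma^2$. Together with $\Gamma\le L\tau$, this gives the limits of $\Gamma$.

By (7), $0\le I_f-J\le E\{\psi(\epsilon)-\psi(Z)\}^2\le L^2\tau$. As $\tau\to\infty$ with $(\epsilon,G)$ fixed, the weight $\exp\{(2tZ-t^2)/(2\tau)\}$ tends to one and stays bounded uniformly in $t$. So $v\to\sigma^2$, and $J\to1/\sigma^2$ by bounded convergence.

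If $J=I_f$, then $\psi$ is affine by (7), so $f$ is normal. If $J=J^{\rm Gram}$, then $v$ is constant, so $E_{z,\tau}\epsilon$ is affine in $z$ by (6). Equality in (8) has the same consequence. By Tweedie's formula the density of $Z$ then has an affine score. Thus $Z$ is normal, and so is $\epsilon$, as characteristic functions show. ∎

### A.3 The inverse covariance on one machine

Let $(x_i,\epsilon_i)$, $i=0,1,2,\dots$, be i.i.d. observations with $\Sigma=I_p$. Let $p\to\infty$, and let $j=j(p)$ satisfy $p/j\to\kappa\in(0,1)$. Define $-\theta$ as the least squares coefficient of $\epsilon_1,\dots,\epsilon_j$ on $x_1,\dots,x_j$, and set

$$y_i=x_i^T\theta+\epsilon_i\qquad(i\ge0).$$

For $i\ge j$, put

$$\mathcal F_i=\sigma(x_k,y_k:1\le k\le i),\qquad \mathcal F_i^+=\sigma(\mathcal F_i,x_0,y_0).$$

These are the $\sigma$-fields generated by the covariates and least squares residuals of the corresponding samples. Indeed, given the covariates, $y$ and the residual vector are both canonical representatives of the error vector modulo the column space. In each of these samples, $t+\theta$ is measurable, where $t$ is as in Lemma 1. So the matrix $C$ is the conditional covariance of $\theta$.

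Write

$$\mu_i=E(\theta\mid\mathcal F_i),\quad V_i=\operatorname{Cov}(\theta\mid\mathcal F_i),\quad \tau_i=\operatorname{tr}V_i,\quad Z_i=y_0-x_0^T\mu_i .$$

The sequence $R_i=E\tau_i=R_{i,p}$ is nonincreasing, $R_i\le\sigma^2p/(i-p-1)$, and $E|\mu_i-\mu_j|^2=R_j-R_i$.

We first note that

$$|\theta|^2\to\sigma^2\kappa/(1-\kappa)\quad\text{in }L^1. \tag{9}$$

By rotation invariance, the law of $|\theta|^2/\sum_{i=1}^j\epsilon_i^2$ does not depend on the errors. For standard normal errors, $|\theta|^2$ has the law of $\chi^2_p/\chi^2_{j-p+1}$. The law of large numbers therefore gives convergence in probability. The means $\sigma^2p/(j-p-1)$ converge to the same limit, and (9) follows.

The next lemma combines two known ideas. These are the use of small increments in the number of observations (Reeves and Pfister, 2019) and the normality of random projections (Diaconis and Freedman, 1984).

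**Lemma 2** *Let $j\le i\le j+2p$ and $R_i-R_{i+1}\to0$. Then:*

(i) *$(E\|V_i\|_F)^2\le2(R_i-R_{i+1})(\sigma^2+R_i)$, and $E\big||\theta-\mu_i|^2-\tau_i\big|\to0$.*

(ii) *The $\tau_i$ are UI, and $P(\tau_i\ge c_0)\to1$ for a constant $c_0=c_0(\kappa,L)>0$. Also $Z_i=\epsilon_0+\sqrt{\tau_i}\,G+o_P(1)$, where $G$ is standard normal and independent of $\epsilon_0$ and observations $1,2,\dots$.*

(iii) *For continuous $g$ of at most quadratic growth,*
$$E\{g(\epsilon_0)\mid\mathcal F_i^+\}=E_{Z_i,\tau_i}g(\epsilon)+o_P(1).$$

*Proof.* (i) Given $\mathcal F_i$ and $x=x_{i+1}$, the variable $y_{i+1}$ has variance $\sigma^2+x^TV_ix$ and covariance $V_ix$ with $\theta$. Linear prediction gives

$$R_i-R_{i+1}\ge E\frac{|V_ix|^2}{\sigma^2+x^TV_ix}\ge\frac{(E|V_ix|)^2}{\sigma^2+R_i}.$$

Since $E(|V_ix|\mid V_i)\ge\sqrt{2/\pi}\,\|V_i\|_F$, the first claim follows. Next,

$$|\theta-\mu_i|^2-\tau_i=|\theta|^2-E(|\theta|^2\mid\mathcal F_i)-2\mu_i^T(\theta-\mu_i).$$

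The first difference tends to zero in $L^1$ by (9). The last term does too, because $E|\mu_i^T(\theta-\mu_i)|\le(E|\theta|^2\,E\|V_i\|)^{1/2}$.

(ii) Uniform integrability follows from (9). By (4), $\tau_i\ge p/(5Li)$ with probability tending to one. For the last claim, take $G=x_0^T(\theta-\mu_i)/|\theta-\mu_i|$ and use (i).

(iii) Let $\nu$ be the law of $x_0^T(\theta-\mu_i)$ given $(\mathcal F_i,x_0)$, with characteristic function $\hat\nu$. Let $\delta,\delta'$ be conditionally independent copies of $\theta-\mu_i$ given $\mathcal F_i$. Integrating over $x_0$ gives

$$E\{\hat\nu(s)\mid\mathcal F_i\}=E(e^{-s^2|\delta|^2/2}\mid\mathcal F_i),\qquad E\{|\hat\nu(s)|^2\mid\mathcal F_i\}=E(e^{-s^2|\delta-\delta'|^2/2}\mid\mathcal F_i).$$

Since $E|\delta^T\delta'|\le E\|V_i\|_F\to0$, part (i) yields $E|\hat\nu(s)-e^{-s^2\tau_i/2}|^2\to0$ for every $s$.

Let $\varphi_\tau$ be the $N(0,\tau)$ density. By Fourier inversion,

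$$\sup_z|h*\nu(z)-h*\varphi_{\tau_i}(z)|\to0$$

in probability for Schwartz functions $h$. Uniform approximation extends this to all continuous $h$ vanishing at infinity.

The function $gf$ is of this kind. Indeed, $|\psi'|\le L$ implies $f\ge e^{-L/2}f(t)$ on one of the two unit intervals adjacent to $t$. So finite variance forces $t^2f(t)\to0$ as $|t|\to\infty$.

By Bayes' formula, the conditional expectation in (iii) equals $\{(gf)*\nu(Z_i)\}/\{f*\nu(Z_i)\}$. By (ii), $(Z_i,\tau_i)$ is tight in $\mathbb R\times(0,\infty)$, where $f*\varphi_\tau(z)$ is positive and continuous. This proves (iii). ∎

If $R_j-R_{j+1}\to0$, take conditional expectations in the second claim of (i) at index $j$. For any $i\ge j$ this gives

$$E\big|\tau_j-\tau_i-|\mu_i-\mu_j|^2\big|\to0. \tag{10}$$

Call the sequence $j$ *regular* if there is a constant $A$ such that, uniformly in $l\ge1$,

$$R_j-R_{j+l}\le Al/p+o(1). \tag{11}$$

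Consider now the sample $\{0,\dots,j\}$, of size $n=j+1$, with design $X$. Let $\mu_+$ and $V_+$ be the mean and covariance of $\theta$ given $\mathcal F_j^+$. Conditionally on $\mathcal F_j^+$, let $v_k$ be the variance of $\epsilon_k$, and regress $\psi(\epsilon_k)$ on $\epsilon_k$:

$$\psi(\epsilon_k)=\alpha_k+d_k\epsilon_k+q_k .$$

Then $|d_k|\le L$, and the $q_k^2$ are UI. Define

$$\rho_k=\big|V_+^{-1/2}\operatorname{Cov}(\theta,q_k\mid\mathcal F_j^+)\big| .$$

The matrix $V_+$ and the numbers $v_k,d_k,\rho_k$ do not depend on which observations were used to define $\theta$. They are therefore symmetric under permutations of the sample.

By construction, $q_0$ is conditionally uncorrelated with $x_0^T\theta$. The key lemma says that it is nearly uncorrelated with every linear function of $\theta$. This is a near-linearity property of the kind studied by Hall and Li (1993), but the argument is different. A batch of $\eta p$ fresh observations measures any standardized linear function of $\theta$ with noise of order $\eta^{-1/2}$. It moves the conditional mean of $q_0$ only by order $\eta$.

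**Lemma 3** *If $j$ is regular, then $E\rho_0^2\to0$.*

*Proof.* Since $\rho_0^2\le E(q_0^2\mid\mathcal F_j^+)$ is UI, it suffices to prove convergence in probability. Fix $b>1/c_0$ and let

$$\mathcal E=\{|Z_j|\le b,\ \ 1/b\le\tau_j\le b,\ \ \|V_+^{-1}\|\le bp\}\in\mathcal F_j^+ .$$

By Lemma 2 and (4), $\liminf P(\mathcal E)$ is arbitrarily close to one for large $b$. We show that $E(\rho_01_{\mathcal E})\to0$. Below, constants $c$ may depend on $b$, $A$ and $f$, but not on $p$, $\eta$ or $B$.

Choose an $\mathcal F_j^+$-measurable vector $w$, equal to zero off $\mathcal E$, with

$$w^TV_+w\le1,\qquad E\{q_0\,w^T(\theta-\mu_+)\mid\mathcal F_j^+\}=\rho_01_{\mathcal E}.$$

Then $|w|^2\le bp$.

*Step 1: fresh observations.* Fix $\eta\in(0,1)$. Since $R_i$ is bounded and monotone, we can choose $l\in[\eta p,2\eta p]$ such that $i=j+l$ satisfies $R_i-R_{i+1}\to0$. Put

$$T=\frac1l\sum_{k=j+1}^{i}x_k(y_k-x_k^T\mu_+)=\theta-\mu_++\xi,$$

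where

$$\xi=\frac1l\sum_{k=j+1}^{i}\{x_k\epsilon_k+(x_kx_k^T-I_p)(\theta-\mu_+)\}.$$

Given observations $0,\dots,j$, the vector $\xi$ has mean zero. Since $T$ is $\mathcal F_i^+$-measurable,

$$E(\rho_01_{\mathcal E})=E(q_0\,w^TT)=E(M\,w^TT),\qquad M=1_{\mathcal E}E(q_0\mid\mathcal F_i^+). \tag{12}$$

*Step 2: the noise.* Let $\zeta=\sqrt\eta\,|w^T\xi|$. Then

$$\zeta\le\sqrt b\,(|N_1|+|\theta-\mu_+|\,|N_2|),$$

where

$$N_1=l^{-1/2}\sum_kg_k\epsilon_k,\qquad N_2=l^{-1/2}\sum_k(g_kg_k'-r).$$

Here $g_k$ and $g_k'$ are the projections of $x_k$ on unit vectors along $w$ and $\theta-\mu_+$, and $r$ is the inner product of these unit vectors.

The variable $N_1^2$ has the law of $G^2l^{-1}\sum_k\epsilon_k^2$, which is UI in $l$. Given observations $0,\dots,j$, the fourth moment of $N_2$ is bounded by an absolute constant. Also $|\theta-\mu_+|^2$ is UI by (9). Hence $\zeta^2$ is UI jointly in $p$ and $\eta$, that is,

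$$u(B):=\sup_{p,\eta}\{E\zeta^21(\zeta>B)\}^{1/2}\to0\qquad(B\to\infty).$$

In particular, $w^TT$ is bounded in $L^2$ for fixed $\eta$.

*Step 3: the change in the conditional mean.* Define

$$F(z',\tau';z,\tau)=E_{z',\tau'}\,q_{z,\tau}(\epsilon).$$

This function is smooth. By (6) and the definition of a regression residual, both $F$ and $\partial_{z'}F$ vanish at $(z',\tau')=(z,\tau)$.

Put $a=\mu_i-\mu_j$, which is independent of $x_0$. Let $\tau'=\max(\tau_j-|a|^2,1/b)$ and

$$M_0=1_{\mathcal E}\,F(Z_j-x_0^Ta,\tau';Z_j,\tau_j).$$

We have $Z_i=Z_j-x_0^Ta$. Also $\tau_i-\tau'=o_P(1)$, by (10) and Lemma 2(ii). Apply Lemma 2(iii) at $j$ to the coefficients $\alpha_0,d_0$, and at $i$ to the conditional means of $\psi(\epsilon_0)$ and $\epsilon_0$. This gives $M-M_0=o_P(1)$.

Let $s=|x_0^Ta|+|a|$. On $\mathcal E$ we have $|\tau'-\tau_j|\le|a|^2$. For $s\le1$, Taylor's formula on a compact set gives $|M_0|\le cs^2$. For $s>1$, the linear growth of $q_{z,\tau}$ and (6) give $|M_0|\le cs$. Therefore

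$$|M_0|+M_0^2\le cs^2,\qquad Es^2\le4(R_j-R_i)\le8A\eta+o(1). \tag{13}$$

Both $M^2$ and $s^2$ are UI, so $M-M_0\to0$ in $L^2$.

*Step 4: conclusion.* We may now replace $M$ by $M_0$ in (12). Splitting according to whether $\zeta\le B$,

$$E(\rho_01_{\mathcal E})\le(EM_0^2)^{1/2}+\eta^{-1/2}\{B\,E|M_0|+u(B)(EM_0^2)^{1/2}\}+o(1).$$

By (13), the upper limit is at most $c(1+B)\sqrt\eta+c\,u(B)$. Let $\eta\to0$ and then $B\to\infty$. ∎

**Lemma 4** *Let $j$ be regular, $n=j+1$ and $D=\operatorname{diag}(d_0,\dots,d_j)$. Then*

$$E\|V_+^{-1}-X^TDX\|_F=o(p^{3/2}). \tag{14}$$

*Along any subsequence on which $\tau_j$ converges in law to some $\tau_\infty$, we have $\tau_\infty\in\mathcal T(\kappa)$ almost surely, and*

$$J_{n,p}\to EJ(\tau_\infty),\qquad Ev_0\to(1-\kappa)E\tau_\infty,\qquad R_n\to E\tau_\infty .$$

*Proof.* By (4), $X^T\operatorname{Cov}\{\psi(\epsilon),\theta\mid\mathcal F_j^+\}=-I_p$. Substituting $\psi(\epsilon)=\alpha+D(y-X\theta)+q$ gives

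$$X^TDX-V_+^{-1}=X^T\operatorname{Cov}(q,\theta\mid\mathcal F_j^+)V_+^{-1}.$$

By (4) again, the Frobenius norm of this matrix is at most $\sqrt L\,\|X\|^2(\sum_k\rho_k^2)^{1/2}$. Lemma 3, symmetry and the Cauchy–Schwarz inequality give (14).

The trace of the first identity above gives $\sum_kd_kv_k=p$. By symmetry, for bounded continuous $\phi$,

$$E\{\phi(\operatorname{tr}V_+)\,d_0v_0\}=(p/n)\,E\phi(\operatorname{tr}V_+).$$

The pair $(\tau_j,\operatorname{tr}V_+)$ has the law of $(\tau_j,\tau_{j+1})$, so $\operatorname{tr}V_+-\tau_j\to0$ in $L^1$ by (10). By Lemma 2, $(\tau_j,d_0,v_0)$ converges in law to $(\tau_\infty,d(Z,\tau_\infty),v(Z,\tau_\infty))$. Here $Z=\epsilon+\sqrt{\tau_\infty}\,G$, and $\epsilon$, $G$ and $\tau_\infty$ are independent.

Since $d_0$ is bounded and $v_0$ is UI, we obtain

$$E[\phi(\tau_\infty)\{\Gamma(\tau_\infty)-\kappa\}]=0.$$

Taking $\phi=\Gamma-\kappa$ shows that $\tau_\infty\in\mathcal T(\kappa)$ almost surely. The limits of $Ev_0$ and $R_n$ follow by uniform integrability. Finally, (14) gives

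$$J_{n,p}=E(d_0|x_0|^2/p)+o(1)=Ed_0+o(1)\to EJ(\tau_\infty).\qquad∎$$

### A.4 Proof of Theorem 2

Take $M$ disjoint blocks of size $n'>p$ from a sample of size $n$, and form $\mathcal F$, $H$ and $\hat\beta^*$ from these blocks. The estimator $\hat\beta^*$ is equivariant. So its covariance given the covariates and residuals of the whole sample is the matrix $C$ of the whole sample. That $\sigma$-field contains $\mathcal F$, and hence $E(C\mid\mathcal F)\preceq H^{-1}$. Operator convexity gives $E(C^{-1}\mid\mathcal F)\succeq H$. Thus

$$nJ_{n,p}\ge Mn'J_{n',p}\qquad(Mn'\le n). \tag{15}$$

In particular, $nJ_{n,p}$ is nondecreasing in $n$. Both $R_{n,p}$ and the expected conditional variance of one error, which equals $p/(nJ^{\rm Gram}_{n,p})$, are nonincreasing in $n$.

*Part (a).* Given $n_0$ and $A>0$, let $j$ minimize $R_i+Ai/p$ over $i\ge n_0$. Then

$$0\le j-n_0\le pR_{n_0}/A,\qquad R_j-R_{j+l}\le Al/p\quad\text{for all }l\ge1. \tag{16}$$

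Fix $\gamma\in(0,1-\kappa)$. Apply (16) with $n_0=\lceil(1-\gamma)n\rceil$ and with $n_0=n$. In both cases $R_{n_0}$ is bounded. For a large constant $A$ we therefore obtain

$$(1-\gamma)n\le j_-<n\le j_+\le(1+\gamma)n.$$

Along subsequences on which $p/j_\pm$ converge, both sequences are regular. Lemma 4 applies at the sample sizes $j_\pm+1$, and the three monotone quantities at $n$ lie between their values there.

By Proposition 1, $\mathcal T(\kappa')$ lies in any given neighbourhood of $\mathcal T(\kappa)$ when $\kappa'$ is close to $\kappa$. Letting $\gamma\to0$ proves (a). For the Gram weights we also use that $J^{\rm Gram}(\tau)=\kappa/\{(1-\kappa)\tau\}$ on $\mathcal T(\kappa)$.

*Part (b).* Take $n'=\lceil p/\kappa'\rceil$ with $\kappa'\in(0,1)$.

If $\kappa=0$, then (15) with $M=\lfloor n/n'\rfloor$ and part (a) give $\liminf J_{n,p}\ge\min_{\mathcal T(\kappa')}J$. This tends to $I_f$ as $\kappa'\to0$.

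If $\kappa\ge1$, only indices with $n>p$ need attention, and along them $n/p\to1$. Monotonicity gives $\limsup J_{n,p}\le\max_{\mathcal T(\kappa')}J/\kappa'$. This tends to $1/\sigma^2$ as $\kappa'\uparrow1$.

Lemma 1 supplies the opposite bound in both cases. ∎

### A.5 Proof of Theorem 3

We may take $\Sigma=I_p$. Write $\tau=\tau(\kappa)$ and $\Lambda(g)=E\{gd/(1+gd)\}$.

Since $d>-1/\tau$, the function $\Lambda$ is concave on $[0,\tau]$, with $\Lambda(0)=0$ and $\Lambda(\tau)=\kappa$. Hence (3) has exactly one solution in $(0,\tau)$, and it is at most $\tau/K$. By uniqueness and dominated convergence, it is continuous in $\kappa$.

By Theorem 1, the minimal risk is $E\operatorname{tr}H^{-1}$. It is nonincreasing in $n$, because an estimator of the form (1) may ignore observations. Arguing as in A.4, we may therefore assume that $R_n-R_{n+l}\le Al/p$ for all $l$.

Theorem 2 shows that $R_{n-2}$, $R_{n-1}$ and $R_n$ all tend to $\tau$. Thus $n-2$, $n-1$ and $n$ are all regular. Lemmas 2 and 4 give

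$$\operatorname{tr}C_k\to\tau\ \text{ in }L^1,\qquad p\|C_k\|_F^2=O_P(1).$$

We use the resolvent method of Silverstein and Bai (1995), allowing for the dependence of the weights on the design. Index all $N$ observations by $i$, with $d_i$ computed on the machine that holds observation $i$. For $z=\mathrm i\eta$ with $\eta>0$, put

$$\tilde H=\frac1p\sum_id_ix_ix_i^T,\qquad Q=(\tilde H-zI_p)^{-1},\qquad s=\frac1p\operatorname{tr}Q .$$

By (14), $\|\tilde H-H/p\|_F=o_P(\sqrt p)$. Since $H^{-1}\preceq C_1$,

$$|s-\operatorname{tr}H^{-1}|\le\eta\,p\|C_1\|_F^2+o_P(1). \tag{17}$$

*Deleting one observation.* Single out one observation and label it $0$. Let $d_i'$, $Q'$ and $s'$ be the same quantities computed after deleting it from the data.

For $i$ on another machine, $d_i'=d_i$. For $i\ne0$ on the same machine, apply Lemma 2 with observation $i$ as the distinguished one, at the indices $n-2$ and $n-1$. The two values of $(Z,\tau)$ differ by $o_P(1)$, by (10) and $R_{n-2}-R_{n-1}\to0$. Hence $E|d_i-d_i'|^4\to0$. The matrices defining $Q$ and $Q'$ then differ by $o_P(\sqrt p)$ in Frobenius norm, so $s-s'=o_P(1)$.

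Let $Q_0$ be the resolvent of $\tilde H-d_0x_0x_0^T/p$. The resolvent identity and Hölder's inequality give

$$
\frac{|x_0^T(Q_0-Q')x_0|}{p}\le\frac1{p^2}\Big(\sum_{i\ne0}|x_i^TQ_0x_0|^2\Big)^{1/2}\Big(\sum_{i\ne0}|d_i-d_i'|^4\Big)^{1/4}\Big(\sum_{i\ne0}|x_i^TQ'x_0|^4\Big)^{1/4}.
$$

The three factors are $O_P(p)$, $o_P(p^{1/4})$ and $O_P(p^{3/4})$. For the last one we use that $x_0$ is independent of $Q'$ and the other $x_i$. The same independence gives $x_0^TQ'x_0/p=s'+o_P(1)$. Therefore $x_0^TQ_0x_0/p=s'+o_P(1)$.

*The limiting equation.* We have $|s'|\le1/\eta$, and $\operatorname{Im}s'$ is bounded away from zero with probability tending to one. The Sherman–Morrison formula and Lemma 2 give

$$\frac{d_0\,x_0^TQx_0}{p}=\frac{\tilde d\,s'}{1+\tilde d\,s'}+o_P(1),$$

where $\tilde d=d(\epsilon_0+\sqrt\tau G,\tau)$ is independent of $s'$. The left side is bounded by $L|x_0|^2/(p\eta)$, so it is UI.

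Now $1+zs=p^{-2}\sum_id_ix_i^TQx_i$. Multiply this identity by a bounded continuous function of $s$ and use symmetry, as in Lemma 4. It follows that every limit in law $s_\infty$ of $s$ satisfies

$$1+zs_\infty=(K/\kappa)\,\Lambda(s_\infty)\quad\text{almost surely}. \tag{18}$$

Also $\operatorname{tr}H^{-1}\le K^{-2}\sum_k\operatorname{tr}C_k$, and the right side tends to $\tau/K$ in $L^1$. Choose a subsequence on which $\operatorname{tr}H^{-1}$, $p\|C_1\|_F^2$ and the variables $s$ for $\eta=1,1/2,1/3,\dots$ converge jointly in law. Let $g_\infty\in[0,\tau/K]$ be the limit of the first.

By (17), $s_\infty\to g_\infty$ as $\eta\to0$. The function $\Lambda$ is continuous on a complex neighbourhood of $[0,\tau/K]$, because $|d|\le L$ and $1+gd\ge1/2$ on that interval. So (18) gives $\Lambda(g_\infty)=\kappa/K$, that is, $g_\infty=g_K$. Uniform integrability yields $E\operatorname{tr}H^{-1}\to g_K$.

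*Comparison with the pooled data.* Theorems 1 and 2, applied to one machine of size $N$, give the pooled limit $\tau(\kappa/K)$. For $0<g<\tau$,

$$\Lambda(g)=1-\frac1g\,E\frac{1}{1/v+1/g-1/\tau}.$$

Suppose that, besides $Z$, we observe $\epsilon$ in independent Gaussian noise of precision $1/g-1/\tau$. The fraction inside the expectation is the error of the best predictor of $\epsilon$ that is affine in the new observation, conditionally on $Z$. The two observations together are equivalent to a single one with noise variance $g$. Comparison with the conditional mean therefore gives $\Lambda(g)\le\Gamma(g)$.

Equality would make that conditional mean affine in the new observation. By the argument at the end of A.2, the law of $\epsilon$ given $Z$ would be normal, and hence so would $f$. For non-normal $f$ we conclude that $\Gamma(g_K)>\kappa/K$. By (A3), $g_K>\tau(\kappa/K)$. ∎

### A.6 Proof of Proposition 2

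*Part (a).* With $s=1/\tau$, the derivative of $Ev$ in $s$ is $-Ev^2$ (Guo et al., 2011). So the derivative of $1-\Gamma=sEv$ in $s$ is $E(dv^2)$. If $f$ is log-concave, then $\psi$ is nondecreasing and nonconstant. Thus $d>0$ by (5), and (A3) holds.

By (5) and Tweedie's formula, $\Gamma(\tau)$ is the Fisher information of $W_\tau=G+\epsilon/\sqrt\tau$. If $f$ is self-decomposable and $\tau<\tau'$, then $W_\tau$ has the law of $W_{\tau'}+B$, with $B$ independent and nondegenerate. The score of this sum is the conditional expectation of the score of $W_{\tau'}$ given the sum. Hence $\Gamma(\tau)\le\Gamma(\tau')$.

In case of equality, the score of $W_{\tau'}$ would be a function of $W_{\tau'}+B$. Comparing two values of $B$ shows that it would be periodic, which is impossible for a positive probability density.

*Part (b).* By Proposition 1, all roots $\tau$ tend to zero with $\kappa$. Taylor's formula at $Z$ and the orthogonality of the regression residual give

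$$Eq_{Z,\tau}^2(\epsilon)+E[v\{d-\psi'(Z)\}^2]\le E\{\psi(\epsilon)-\psi(Z)-\psi'(Z)(\epsilon-Z)\}^2\le\tfrac34\|\psi''\|_\infty^2\tau^2 .$$

By (7), $I_f-J=O(\tau^2)$. Moreover, $v/\tau=1/(1+\tau d)\to1$ uniformly, so the same display gives $d\to\psi'(\epsilon)$ in $L^2$.

Hence $\kappa=E(dv)\sim\tau I_f$ and $J^{\rm Gram}=E(dv)/Ev\to I_f$. The second identity in (7) now gives $J-J^{\rm Gram}=\tau\operatorname{Var}\psi'(\epsilon)+o(\tau)$, which proves (b). ∎
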